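# The Endpoint Principle for Linear-Threshold Networks Holds Exactly up to Three Populations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Every linear-threshold network (LTN) belongs to a one-parameter family whose fast limit is a projected dynamical system and whose slow limit is a hard-selector system. It has been proposed that global stability of the family can be inferred from these two endpoints. We determine when this inference is valid, where stability means global asymptotic stability for every constant input. With at most three populations and arbitrary diagonal dissipation, both endpoints are stable if and only if every member is. For three populations, this happens exactly when the synaptic matrix minus the dissipation matrix, $A=W-D$, is Hurwitz, $-A$ is a P-matrix, and $\sum_i\sqrt{A_{ii}(A^{-1})_{ii}}\ge1$. The strict form of this condition characterizes the three-population firing-rate networks that are globally exponentially stable for all inputs, time constants and nondecreasing 1-Lipschitz activations. Both conditions are strictly weaker than Lyapunov diagonal stability. With four or more populations the inference fails: we construct a network whose endpoints are stable for every input, although intermediate members have a periodic orbit.

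## I. Introduction

Linear-threshold networks are a standard model of interacting neural populations. A basic question is which asymmetric networks respond to every constant input by settling to a unique steady state. The main structural certificate is Lyapunov diagonal stability (LDS), which has long been known to suffice for Hopfield networks [5].

Retnaraj, Betteti, Davydov, Bullo and Cortés [1] approached the question by embedding each LTN in a family indexed by a timescale $\tau$. The family degenerates to a projected dynamical system (PDS) as $\tau\to0$ and to a hard-selector system (HSS) as $\tau\to\infty$. They proved that both endpoints are globally stable under LDS, and proposed endpoint stability as a route to stability of the family. Their simulations suggested that the family shares its qualitative behavior even without LDS.

The sufficiency of LDS has since been proved for general firing-rate networks by a direct Lyapunov argument [2]. In the other direction, a three-population example [4] refutes the conjecture of [3] that Hurwitz stability of all principal submatrices suffices. These results leave open the question behind the construction in [1]: *without assuming LDS, do the endpoints determine global stability of the family?* We answer it in every dimension.

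**Contributions:** Call a system *stable* if it has a globally asymptotically stable equilibrium for every constant input.

1. For at most three populations and any diagonal dissipation, both endpoints are stable if and only if all members are. We give the exact algebraic condition (Theorem VI.4).
2. We give a necessary and sufficient condition for a three-population firing-rate network to be globally exponentially stable for all inputs, time constants and nondecreasing 1-Lipschitz activations (Theorem V.4). It is strictly weaker than the LDS condition of [2].
3. For every $n\ge4$, we construct an $n$-population family with stable endpoints in which intermediate members have a periodic orbit (Theorem VII.4).

The main tool is a storage function for planar curves (Lemma IV.2). For a single population it recovers the dissipation property known in game theory as $\delta$-passivity [9], which also underlies [1], [2]. For a *pair* of populations it gives a further inequality, and this takes the analysis beyond LDS.

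Several ingredients come from earlier work. The strict form of our criterion is Cain's condition for D-stability of $3\times3$ *linear* systems [6]. Our velocity moments are a dynamical version of the dual description of LDS in [8]. The instability mechanism is the spiral of Bernard and El Kharroubi for reflected motion in an orthant [10]. The counterexample uses the secant criterion [12], Tsypkin's method [13], and the time change relating best-response dynamics to fictitious play [11].

Sections II and III give the background and the problem. Section IV develops the dissipation inequality. Sections V and VI treat three populations, and Section VII treats four. Sections VIII and IX discuss the results and conclude.

## II. Preliminaries

### A. Notation

We write $\mathbb D^n_+$ for the positive diagonal matrices, $\mathbf 1$ for the all-ones vector and $e_i$ for the coordinate vectors. For vectors, $y\ge y'$ and $y\gg y'$ denote weak and strict inequality in every entry. We set $(s)_\pm=\max(\pm s,0)$, and $[\cdot]_0^1$ clips each entry to $[0,1]$. The hard selector $\mathcal H$ acts entrywise and takes the values $\{0\}$, $[0,1]$, $\{1\}$ at negative, zero and positive arguments. We often use that the derivative of a Lipschitz function vanishes a.e. on its zero set.

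### B. Matrix classes

A matrix $A$ is LDS if $A^\top\Lambda+\Lambda A\prec0$ for some $\Lambda\in\mathbb D^n_+$. A matrix $R=(r_{ij})$ is a *P-matrix* if all its principal minors are positive. We use two classical facts.

- **(P1)** $R$ is a P-matrix if and only if every $z\ne0$ has an index with $z_i(Rz)_i>0$ [14]. In particular, adding a nonnegative diagonal matrix preserves the property.
- **(P2)** If $R$ is a $2\times2$ P-matrix, then $-R$ is LDS [15]. Hence no nonzero $C\succeq0$ has both $(RC)_{11}\le0$ and $(RC)_{22}\le0$.

For a $3\times3$ P-matrix $R$, let $M_i$ be the principal minor that omits index $i$, and define
$$\mu(R)=\sum_{i=1}^3\sqrt{r_{ii}(R^{-1})_{ii}}=\sum_{i=1}^3\sqrt{\frac{r_{ii}M_i}{\det R}}.$$
Let $\gamma_+=r_{12}r_{23}r_{31}$ and $\gamma_-=r_{21}r_{32}r_{13}$. Since $\det R=\sum_ir_{ii}M_i-2r_{11}r_{22}r_{33}+\gamma_++\gamma_-$,
$$(\mu^2-1)\det R=2r_{11}r_{22}r_{33}+2\sum_{i<j}\sqrt{r_{ii}M_i\,r_{jj}M_j}-\gamma_+-\gamma_-.\tag{1}$$
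The right-hand side is increasing in each diagonal entry. Both $\mu$ and the P-property are invariant under relabeling of indices, diagonal similarity and positive row scaling.

## III. Problem setup

Let $D=\operatorname{diag}(d_i)\in\mathbb D^n_+$ and $W\in\mathbb R^{n\times n}$. Put
$$A=W-D,\qquad R=-A,\qquad g=Ax+u,\qquad\mathcal X=\{x:Dx\in[0,1]^n\}.$$
The family of [1] and its two endpoints are
$$\dot x=\tfrac1\tau\big(-Dx+[Dx+\tau g]_0^1\big),\tag{$\tau$-LTN}$$
$$\dot x=\Pi_{\mathcal X}(x,g),\tag{PDS}$$
$$\dot x\in-Dx+\mathcal H(g).\tag{HSS}$$
The member $\tau=1$ is the usual LTN $\dot x=-Dx+[Wx+u]_0^1$. In (PDS), $\dot x_i=g_i$ unless this points out of $\mathcal X$, in which case $\dot x_i=0$. System (HSS) is written in the slow time $t/\tau$.

All these systems leave $\mathcal X$ invariant. They have the same nonempty set of equilibria [1], namely the points of $\mathcal X$ at which
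$$g_i>0\Rightarrow d_ix_i=1,\qquad g_i<0\Rightarrow x_i=0.\tag{2}$$
Global asymptotic stability (GAS) is understood relative to $\mathcal X$. For (HSS) it refers to all solutions.

**Problem 1** *(Endpoint principle).* For which $n$ are the following statements equivalent for all $D$ and $W$?

- **(E)** For every $u$, both (PDS) and (HSS) have a GAS equilibrium.
- **(F)** For every $u$ and every $\tau>0$, ($\tau$-LTN) has a GAS equilibrium.

We begin with two standard reductions.

**Lemma III.1** *(Unique equilibria).* The equilibrium is unique for every $u$ if and only if $R$ is a P-matrix.

*Proof.* By (2), the difference $z$ of two equilibria satisfies $z_i(Rz)_i\le0$ for all $i$. So (P1) gives sufficiency.

Conversely, take a small $z\neq0$ satisfying these inequalities. Define a vertex $x'$ of $\mathcal X$ by $x_i'=1/d_i$ if $z_i>0$, or if $z_i=0$ and $(Rz)_i\le0$, and by $x_i'=0$ otherwise. For $u=R(x'-z)$, both $x'$ and $x'-z$ satisfy (2). ∎

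A solution is *entire* if it is defined on $\mathbb R$.

**Lemma III.2** *(Entire solutions).* For any of the three systems, an equilibrium $x^\star$ is GAS if it is the only entire solution in $\mathcal X$.

*Proof.* Solutions are uniformly Lipschitz, and locally uniform limits of solutions are solutions [16], [17]. If convergence to $x^\star$ were not uniform over all solutions, suitable time shifts would converge to another entire solution.

A solution starting at $x^\star$ extends backward by a constant, so it stays at $x^\star$. By compactness, solutions starting nearby stay close on any bounded time interval. Together with uniform convergence, this gives Lyapunov stability. ∎

## IV. The $\tau$-LTN family: a common dissipation inequality

We also consider firing-rate networks on $\mathbb R^n$,
$$T\dot x=-Dx+\Phi(Wx+u),\tag{FR}$$
where $T\in\mathbb D^n_+$ and $\Phi$ acts entrywise through nondecreasing 1-Lipschitz functions. For a signal $y$ and two times $s,t$, write $\Delta y=y(t)-y(s)$.

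**Lemma IV.1** *(Order property).* Along any solution of ($\tau$-LTN), (PDS), (HSS) or (FR), for all $s,t$ in a set of full measure and all $i$,
$$\Delta x_i>0\ \text{ and }\ \Delta g_i<0\quad\Longrightarrow\quad\Delta\dot x_i\le0.\tag{3}$$

*Proof.* For ($\tau$-LTN) and (FR), $\dot x_i$ is a function of $(x_i,g_i)$ that is nonincreasing in $x_i$ and nondecreasing in $g_i$. For (HSS), use the monotonicity of $\mathcal H$. For (PDS), $x_i(t)$ is above its lower bound and $x_i(s)$ is below its upper bound. Hence $\dot x_i(t)\le g_i(t)<g_i(s)\le\dot x_i(s)$. ∎

Exchanging $s$ and $t$ shows that (3) also holds with all signs reversed.

Call a bounded Lipschitz curve $z:\mathbb R\to\mathbb R^2$ *non-separating* if there is a set $E$ of full measure such that no $s,t\in E$ satisfy both $\Delta z\gg0$ and $\Delta\dot z\gg0$.

**Lemma IV.2** *(Planar storage function).* If $z$ is non-separating, there is a Lipschitz function $S$, defined on a rectangle containing the curve, such that
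$$\tfrac{d}{dt}S(z(t))\le-\dot z_1(t)\dot z_2(t)\quad\text{a.e.}$$

*Proof.* Shrink $E$ so that $\dot z$ is approximately continuous at each of its points. Let $E^\pm=\{s\in E:\pm\dot z(s)\gg0\}$. Every $s\in E^-$ is a limit of times $s'\in E$ with $z(s')\ll z(s)$ and $\dot z(s')\to\dot z(s)$. Therefore
$$s\in E^-,\ t\in E,\ z(s)\le z(t)\quad\Longrightarrow\quad\dot z(t)\gg\dot z(s)\text{ fails}.\tag{4}$$

With $\sup\emptyset=0$, define the bounded nondecreasing functions
$$P_1(y)=\sup_{s\in E^-,\,z(s)\le y}|\dot z_2(s)|,\qquad P_2(y)=\sup_{s\in E^-,\,z(s)\le y}|\dot z_1(s)|.$$
Let $S^-(y)$ be the infimum of $\int P_1\,dy_1+P_2\,dy_2$ over nondecreasing staircase paths from the lower left corner of the rectangle to $y$. This function has three properties.

(a) $S^-$ is nondecreasing. Indeed, replacing a path by its entrywise minimum with $y$ does not increase its cost.

(b) $S^-(y')-S^-(y)\le\sum_mP_m(y')(y_m'-y_m)_+$. To see this, extend a path from $\min(y,y')$ to $y'$ and use (a). In particular, $S^-$ is Lipschitz.

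(c) If $y'\ge y$, then $S^-(y')\ge S^-(y)+\min_mP_m(y)(y_m'-y_m)$. A path to $y'$ first enters $y+\mathbb R^2_{\ge0}$ at a point whose $m$th coordinate equals $y_m$ for some $m$. The part before that point costs at least $S^-(y)$, and the remainder costs at least $P_m(y)(y_m'-y_m)$.

Let $t\in E$ be a point of differentiability of $S^-\circ z$. Write $v=\dot z(t)$ and $P_m=P_m(z(t))$, and use backward difference quotients.

If $v\ll0$, then $P_1\ge|v_2|$ and $P_2\ge|v_1|$. So (c) gives $\dot S^-\le-v_1v_2$.

In general, (b) gives $\dot S^-\le P_1(v_1)_++P_2(v_2)_+$. Suppose this bound is positive. Then some $s\in E^-$ has $z(s)\le z(t)$, and, say, $v_1>0$. By (4), $v_2\le\dot z_2(s)<0$ for every such $s$. Hence $P_1\le|v_2|$ and $\dot S^-\le-v_1v_2$, with $v_1v_2<0$.

Applying the same construction to $-z$ gives a function $S^+$ with the symmetric properties. By (4), we cannot have $z(s)\le z(t)\le z(s')$ with $s\in E^-$ and $s'\in E^+$. So at most one of $\dot S^-$ and $\dot S^+$ is positive, and neither is when $v_1v_2\ge0$. Thus $S=S^-+S^+$ satisfies the inequality in every case. ∎

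A *velocity moment* of a bounded entire solution $x$ is a nonzero matrix $C\succeq0$ such that
$$\ell^\top C\ell'\le0\quad\text{whenever the curve }(\ell^\top x,\ell'^\top x)\text{ is non-separating}.$$
By (3), each curve $(x_i,(Rx)_i)$ is non-separating. So every velocity moment satisfies
$$(RC)_{ii}\le0\quad\text{for all }i.\tag{5}$$

**Proposition IV.3** *(Existence of velocity moments).* Consider any of the four systems, and suppose it has a unique equilibrium $x^\star$. Every nonconstant bounded entire solution has a velocity moment $C$ such that $C_{ii}=0$ for each constant coordinate $x_i$.

*Proof.* Suppose $\int_{\mathbb R}\|\dot x\|^2=\infty$. Normalize $\int_{-t}^t\dot x\dot x^\top$ to have trace one, and let $C$ be a limit point as $t\to\infty$. Since each storage function is bounded, Lemma IV.2 gives the required inequalities.

Suppose instead that the integral is finite. Every limit of time shifts toward $\pm\infty$ is then a constant solution, so $x(t)\to x^\star$ in both directions. Each storage function therefore has equal limits at $\pm\infty$, and $C=\int_{\mathbb R}\dot x\dot x^\top$ is a velocity moment. ∎

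Under LDS, no nonzero $C\succeq0$ satisfies (5). Proposition IV.3 thus recovers the known GAS of the family and its endpoints [1], [2] by a single argument.

## V. Three populations: stability beyond LDS

Let $R$ be a $3\times3$ P-matrix. For the next two lemmas, assume $r_{13},r_{23}>0$, and regard population 3 as a common input to populations 1 and 2. Eliminating this input gives, for every $y\in\mathbb R^3$,
$$\frac{(Ry)_1}{r_{13}}-\frac{(Ry)_2}{r_{23}}=a_1y_1-a_2y_2,\qquad a_1=\frac{r_{11}}{r_{13}}-\frac{r_{21}}{r_{23}},\quad a_2=\frac{r_{22}}{r_{23}}-\frac{r_{12}}{r_{13}}.\tag{6}$$
At least one of $a_1,a_2$ is positive, since otherwise $r_{12}r_{21}\ge r_{11}r_{22}$.

Set $\kappa_1=-a_1/a_2$ if $a_1<0$, and $\kappa_1=0$ otherwise. Define $\kappa_2$ symmetrically. At most one of the two is nonzero, and both depend continuously on $R$. Put
$$q_R(C)=C_{12}+\kappa_1C_{11}+\kappa_2C_{22}.$$

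**Lemma V.1** *(Pair inequality).* Every velocity moment satisfies $q_R(C)\ge0$.

*Proof.* It suffices to show that $z(x)=(x_1+\kappa_2x_2,\,-x_2-\kappa_1x_1)$ is non-separating along the solution. By the choice of $\kappa_1,\kappa_2$, the inequality $z(y)\gg0$ implies $y_1>0>y_2$ and $a_1y_1-a_2y_2>0$.

Suppose this inequality holds for both $y=\Delta x$ and $y=\Delta\dot x$. Then (3) and its reverse give $(R\Delta x)_1\le0\le(R\Delta x)_2$. This contradicts (6). ∎

**Lemma V.2** *(The pair functional does not vanish).* If a nonzero $C\succeq0$ satisfies (5), then $q_R(C)\neq0$.

*Proof.* By symmetry, assume $\kappa_1=0$ and write $\kappa=\kappa_2$. By (P2), every diagonal entry of $C$ is positive. Put $z=Ce_2/\sqrt{C_{22}}$. Then $C'=C-zz^\top$ is positive semidefinite with zero second row. Also $z_2>0$, and $(Rz)_2\le0$ by (5).

Suppose $q_R(C)=0$, which means $z_1=-\kappa z_2$. We claim that
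$$z_1(Rz)_1\ge0,\qquad z_3(Rz)_3>0.$$
The claim gives $(RC')_{11}\le0$ and $(RC')_{33}<0$, contradicting (P2).

If $\kappa=0$, then $z_1=0$ and the claim follows from (P1).

If $\kappa>0$, then (6) gives $(Rz)_1/r_{13}=(Rz)_2/r_{23}=-t$ for some $t\ge0$. As $z_1<0$, the first inequality holds. The vector $y=z+te_3$ has $(Ry)_1=(Ry)_2=0$, so (P1) gives $y_3(Ry)_3>0$. Moreover,
$$-r_{23}y_3=(r_{22}-\kappa r_{21})z_2=\frac{M_3}{a_1r_{13}}\,z_2>0.$$
Thus $y_3$ and $(Ry)_3$ are negative. So are $z_3=y_3-t$ and $(Rz)_3=(Ry)_3-tr_{33}$, which proves the claim. ∎

**Proposition V.3** *(Absence of velocity moments).* Let $R$ be any $3\times3$ P-matrix with $\mu(R)>1$. Then no bounded entire solution of any of the four systems has a velocity moment.

*Proof.* Suppose $C$ is a velocity moment. We deform $(R,C)$ to a pair at which the sign of $q$ can be computed.

*Step 1: reduction to rank two.* By (P2), each $C_{ii}$ is positive. Let $N=\operatorname{diag}(-(RC)_{ii}/C_{ii})\succeq0$ and $\tilde R=R+N$. Then $\tilde R$ is a P-matrix, and $\mu(\tilde R)>1$ by (1). In this proof, $\rho_i$ and $M_i$ denote the diagonal entries and $2\times2$ principal minors of $\tilde R$.

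The symmetric matrices $X$ for which $\tilde RX$ has zero diagonal form a space of dimension at least three, and this space contains $C$. It therefore contains a nonzero singular $X\succeq0$. By (P1), $X$ has rank two, and by (P2) its diagonal is positive.

Write $X_{ij}=\operatorname{Re}(\bar v_iv_j)$ with $v\in\mathbb C^3$. The zero diagonal of $\tilde RX$ means that $\tilde Rv=\mathrm i\operatorname{diag}(\theta)v$ for some $\theta\in\mathbb R^3$. The real and imaginary parts of $\det(\tilde R-\mathrm i\operatorname{diag}\theta)=0$ are
$$\det\tilde R=\theta_2\theta_3\rho_1+\theta_1\theta_3\rho_2+\theta_1\theta_2\rho_3,\qquad\sum_i\theta_iM_i=\theta_1\theta_2\theta_3.\tag{7}$$
No $\theta_i$ vanishes. For example, $\theta_1=0$ would give both $\theta_2\theta_3>0$ and $\theta_2M_2+\theta_3M_3=0$. If all $\theta_i$ had the same sign, the Cauchy–Schwarz inequality would give
$$\det\tilde R=\Big(\sum_i\theta_iM_i\Big)\Big(\sum_i\rho_i/\theta_i\Big)\ge\Big(\sum_i\sqrt{\rho_iM_i}\Big)^2,$$
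contradicting $\mu(\tilde R)>1$. So the signs are mixed.

*Step 2: normalization.* No two entries of $v$ are real multiples of each other. Otherwise, after relabeling and multiplying $v$ by a phase, $\operatorname{Im}v=te_3$ with $t\ne0$. Then $y=\operatorname{Re}v\neq0$ satisfies $\tilde Ry=\theta_3te_3$ and $\theta_3y_3=\rho_3t$, up to the sign that we now track. The real and imaginary parts of $\tilde Rv=\mathrm i\operatorname{diag}(\theta)v$ are exactly
$$\tilde Ry=-\theta_3te_3,\qquad t\tilde Re_3=\operatorname{diag}(\theta)y.$$
Hence $(\tilde Ry)_1=(\tilde Ry)_2=0$ and $y_3(\tilde Ry)_3=-\rho_3t^2<0$, contradicting (P1).

We may multiply $x_i$ and $g_i$ by nonzero constants of the same sign, and we may relabel the populations. These changes preserve (3) and carry velocity moments to velocity moments. We may also rescale or conjugate $v$. Hence we can assume
$$\theta=(-1,1,1),\qquad v_1+v_2+v_3=0,\qquad\operatorname{Im}(\bar v_1v_2)=1.$$
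For $\{i,j,k\}=\{1,2,3\}$, put $c_k=-X_{ij}$. Then
$$X_{ii}=c_j+c_k>0,\qquad X_{11}X_{22}-X_{12}^2=c_1c_2+c_2c_3+c_3c_1=1.$$
Multiplying by $\bar v_1$ verifies that $\mathrm iv_1=c_2v_2-c_3v_3$, and the same holds cyclically. The only real linear relation among the $v_i$ is $\sum_iv_i=0$. Therefore
$$\tilde R=\begin{pmatrix}\rho_1&\rho_1-c_2&\rho_1+c_3\\ \rho_2-c_1&\rho_2&\rho_2+c_3\\ \rho_3+c_1&\rho_3-c_2&\rho_3\end{pmatrix}.$$

*Step 3: the sign of $q$.* From this form and (7),
$$M_2=-c_1\rho_1-c_3\rho_3-c_1c_3,\quad M_3=c_1\rho_1+c_2\rho_2-c_1c_2,\quad\det\tilde R=\rho_1-\rho_2-\rho_3.$$
Consequently,
$$c_2M_2-c_3M_3-c_2c_3\det\tilde R=-\rho_1<0.$$
If $c_3\le0$, then $c_2>0$ and the left-hand side is positive. So $c_3>0$. It follows that $r_{13},r_{23}>0$ and $X_{12}<0$.

For $\tilde R$, the coefficients in (6) are $a_1=X_{22}/r_{23}+X_{12}/r_{13}$ and $a_2=X_{11}/r_{13}+X_{12}/r_{23}$. Thus
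$$a_1X_{12}-a_2X_{22}=-1/r_{13},\qquad a_2X_{12}-a_1X_{11}=-1/r_{23}.$$
These identities give $q_{\tilde R}(X)<0$ when $a_2<0$ or $a_1<0$. In the remaining case, $q_{\tilde R}(X)=X_{12}<0$.

Finally, join $(R,C)$ to $(\tilde R,C)$, and then to $(\tilde R,X)$, by line segments. The hypotheses of Lemma V.2 hold along this path, so $q$ keeps its sign. Hence $q_R(C)<0$, contradicting Lemma V.1. ∎

**Theorem V.4** *(Three-population firing-rate networks).* Let $n=3$. System (FR) has a globally exponentially stable equilibrium in $\mathbb R^3$ for all $u$, all $T\in\mathbb D^3_+$ and all nondecreasing 1-Lipschitz activations if and only if $R=D-W$ is a P-matrix with $\mu(R)>1$.

*Proof.* For necessity, take linear activations with slopes $0$ or $1$. Every principal submatrix of $T^{-1}A$ must be Hurwitz, so $R$ is a P-matrix. The Routh–Hurwitz test gives $(\sum_ir_{ii}/T_{ii})(\sum_iT_{ii}M_i)>\det R$. Choosing $T_{ii}=\sqrt{r_{ii}/M_i}$ yields $\mu>1$, as in [6].

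For sufficiency, (P1) shows that $D-KW=(I-K)D+KR$ is nonsingular for every diagonal $K$ with $0\preceq K\preceq I$. As in [2], the map $x\mapsto Dx-\Phi(Wx+u)$ is therefore bi-Lipschitz, hence bijective. So the equilibrium $x^\star$ exists and is unique. The error $z=x-x^\star$ obeys $T\dot z=-Dz+\bar\Phi(Wz)$, where $\bar\Phi$ is an admissible activation with $\bar\Phi(0)=0$.

Such activations with values in $[-1,1]^3$ form a compact class under locally uniform convergence. For each of them, the box $\|Dz\|_\infty\le1$ is invariant. By Propositions IV.3 and V.3, zero is the only entire solution in this box. As in Lemma III.2, convergence to zero is uniform over the box and over the class.

The vector fields are also uniformly Lipschitz. Hence there are $r,t_0>0$ such that $\|z(0)\|\le r$ implies $\|Wz(t)\|_\infty\le1$ for all $t\ge0$, and $\|z(t_0)\|\le r/2$. Clipping an activation to $[-1,1]$ has no effect on such solutions, so these bounds hold for every admissible $\bar\Phi$. Rescaling $z$ preserves admissibility. Thus every solution satisfies $\|z(t_0)\|\le\frac12\|z(0)\|$. ∎

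## VI. Three populations: the endpoint principle

It remains to treat $\mu\le1$. A reflection $x_i\mapsto1/d_i-x_i$ preserves the form of the family and of its endpoints. It changes the input and reverses the signs of row $i$ and column $i$ of $R$.

**Lemma VI.1** *(Cyclic normal form).* Let $R$ be a $3\times3$ P-matrix with $\mu(R)\le1$. After relabeling and reflections, $R=G\hat RF$ with $G,F\in\mathbb D_+^3$ and
$$\hat R=\mathbf 1\mathbf 1^\top+B,\qquad B=\begin{pmatrix}0&\alpha_3&-\beta_2\\-\beta_3&0&\alpha_1\\\alpha_2&-\beta_1&0\end{pmatrix}.$$
Here $0<\beta_k<\alpha_k$ if $\mu<1$, and $0<\beta_k=\alpha_k$ if $\mu=1$.

*Proof.* Scale the rows to make the diagonal entries equal to one. Set $m_k=\sqrt{M_k}$ and $\Pi_\pm=\prod_k(1\pm m_k)$. Then $\gamma_+\gamma_-=\Pi_+\Pi_-$, and (1) gives
$$(\Pi_+-\gamma_+)(\Pi_+-\gamma_-)=\Pi_+(\mu^2-1)\det R.$$
After possibly exchanging two indices, $\gamma_+>\Pi_+$ if $\mu<1$, and $\gamma_+=\Pi_+$ if $\mu=1$.

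Reflections and a positive diagonal similarity can give $r_{23},r_{31},r_{12}$ any positive values with product $\gamma_+$. Choose the values $1+\alpha_k$, with all $\alpha_k>m_k$ in the first case and all $\alpha_k=m_k$ in the second. The transposed entries are then $1-\beta_k$, where $\beta_k=(\alpha_k+m_k^2)/(1+\alpha_k)$. ∎

**Proposition VI.2** *(The slow endpoint detects $\mu<1$).* Let $R$ be a $3\times3$ P-matrix with $\mu(R)<1$. For some input, the equilibrium of (HSS) is unstable, and ($\tau$-LTN) fails to be GAS for all sufficiently large $\tau$.

*Proof.* Use the normal form. The determinant and all cofactors of $B$ are positive. With $\beta=\mathbf 1^\top B^{-1}\mathbf 1>0$, we get
$$p=\hat R^{-1}\mathbf 1=\frac{B^{-1}\mathbf 1}{1+\beta}\gg0,\qquad\tilde p=\hat R^{-\top}\mathbf 1=\frac{B^{-\top}\mathbf 1}{1+\beta}\gg0,\qquad\mathbf 1^\top\tilde p<1.$$
Choose $\varepsilon<\frac14\min_iF_{ii}$ positive and small enough that the point defined by $FDx^\star=\varepsilon p$ is interior. Let $u=Rx^\star$ and $w=\hat RF(x-x^\star)$. Since $g=-Gw$, system (HSS) becomes
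$$\dot w=\hat R\zeta-h,\qquad h=\hat RFDx.$$
Here $\zeta_i\in[0,F_{ii}]$, with $\zeta_i=0$ if $w_i>0$ and $\zeta_i=F_{ii}$ if $w_i<0$.

Take a closed ball $U\subset\mathcal X$ of radius $\delta$ about $x^\star$, on which $|h_i/\varepsilon-1|\le\eta$ for a sufficiently small $\eta$. The following hold a.e. along solutions in $U$.

(a) The function $\Psi=\sum_iF_{ii}(w_i)_-$ satisfies $\dot\Psi=-\zeta^\top\dot w\le-\|\zeta\|_1^2+2\varepsilon\|\zeta\|_1$, because $\zeta^\top B\zeta\ge0$. So $\Psi$ decreases at a uniform rate while it is positive.

(b) While $w\gg0$, we have $\dot w=-h$. So every $w_i$ decreases at a uniform rate.

(c) Suppose $\min_iw_i=0$ and $w\ne0$. If $w_1=w_2=0$, the equations $\dot w_1=\dot w_2=0$ give
$$\zeta_1+(1+\alpha_3)\zeta_2=h_1,\qquad\beta_3\zeta_1+\alpha_3\zeta_2=h_1-h_2.$$
These are incompatible for small $\eta$, and the other pairs are excluded in the same way. So exactly one $w_j$ vanishes, and $\zeta=h_je_j$. Hence
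$$\tfrac d{dt}\tilde p^\top w=h_j-\tilde p^\top h\ge\varepsilon\big(1-\eta-(1+\eta)\mathbf 1^\top\tilde p\big)>0.$$

By (a) and (b), a solution starting on $\Gamma=\{\min_iw_i=0\}$ stays on $\Gamma$ while it is in $U$. They also show that every entire solution in $U$ lies on $\Gamma$. By (c), a solution on $\Gamma$ leaves $U$ unless it is identically $x^\star$. This proves instability.

Now suppose ($\tau$-LTN) is GAS along a sequence $\tau\to\infty$. For each such $\tau$, the quantity $\sup_{t\ge0}\|x(t)-x^\star\|$ is continuous in the initial state. So some initial state on $\Gamma$ makes it equal to $\delta$. Shift time so that the supremum is attained at zero, and pass to a limit in slow time.

The limit solves (HSS), because the clipped term eventually equals the hard selector wherever the limiting $g_i$ is nonzero. It stays in $U$ and differs from $x^\star$ at time zero. It is either entire or starts on $\Gamma$. Both alternatives were excluded above. ∎

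**Proposition VI.3** *(The boundary case).* Let $R$ be a $3\times3$ P-matrix with $\mu(R)=1$, and let $A$ be Hurwitz. Then (E) and (F) hold.

*Proof.* By Lemma VI.1, $A^\top\Lambda+\Lambda A=-2\nu\nu^\top$ for some $\Lambda=\operatorname{diag}(\lambda_i)\in\mathbb D^3_+$ and some $\nu$ with no zero entry.

*Slow endpoint.* The function $V_\infty=\sum_i\lambda_i((g_i)_+-d_ix_ig_i)$ is nonnegative on $\mathcal X$ and vanishes only at $x^\star$. The computation in [1, Theorem VI.6], before definiteness is used, gives
$$\dot V_\infty\le\dot x^\top\Lambda A\dot x-(\min_id_i)V_\infty.$$
The first term is nonpositive here. So $V_\infty$ vanishes on entire solutions, and Lemma III.2 applies.

*Finite $\tau$.* With $v=\dot x$, use the gap function $V=\sum_i\lambda_i(g_iv_i-v_i^2/2)$; compare [2]. Each $v_i$ maximizes its summand over the interval $([0,1]-d_ix_i)/\tau$, which contains zero. Hence $(g_i-v_i)v_i\ge0$, and $V\ge0$ vanishes only at $x^\star$. Differentiating the maximum gives
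$$\dot V=v^\top\Lambda Av-\tau^{-1}\sum_i\lambda_id_i(g_i-v_i)v_i\le0.$$

Let $x$ be an entire solution, and let $y$ be an entire solution in its $\alpha$-limit set. Then $V$ is constant along $y$. If $y$ is always interior, it follows that $\dot y=Ay+u$, so $y\equiv x^\star$ because $A$ is Hurwitz.

Otherwise some coordinate of $y$ is at a bound at some time. Since $-d_iy_i\le\tau\dot y_i\le1-d_iy_i$, it is at that bound at all earlier times. The $\alpha$-limit set of $y$ then contains an entire solution with a constant coordinate. By Proposition IV.3 and (P2), that solution is $x^\star$.

In both cases $V(y)=0$. So $V(x)\equiv0$, and Lemma III.2 applies.

*Fast endpoint.* By monotonicity of the normal cone, any two solutions satisfy
$$\tfrac12\tfrac d{dt}\|x-x'\|_\Lambda^2\le-(\nu^\top(x-x'))^2.$$
So $x^\star$ is Lyapunov stable. For a solution $y$ in an $\omega$-limit set, $\|y(t)-x^\star\|_\Lambda$ is constant, and so is $\|y(t+s)-y(t)\|_\Lambda$ for each $s$. Thus $y$ moves at constant angular speed on a $\Lambda$-circle in the plane $\nu^\top(y-x^\star)=0$.

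If $y$ is nonconstant, each coordinate is a nonconstant sinusoid, because $\nu$ has no zero entry. Then $y$ is interior a.e., and it is a periodic solution of $\dot y=Ay+u$. This is impossible for Hurwitz $A$. ∎

**Theorem VI.4** *(Endpoint principle for at most three populations).* Let $n=3$, and let $D\in\mathbb D^3_+$ and $W$ be arbitrary. Each of (E) and (F) is equivalent to the following condition:
$$-A\text{ is a P-matrix},\qquad A\text{ is Hurwitz},\qquad\sum_{i=1}^3\sqrt{A_{ii}(A^{-1})_{ii}}\ge1.\tag{8}$$
For $n\le2$, each of (E) and (F) holds if and only if $-A$ is a P-matrix.

*Proof.* Assume (E) or (F). Lemma III.1 gives the P-property. Near an interior equilibrium, (PDS) and every ($\tau$-LTN) coincide with $\dot x=Ax+u$, so $A$ is Hurwitz. Proposition VI.2 gives $\mu\ge1$.

Conversely, assume (8). If $\mu>1$, apply Propositions IV.3 and V.3 and Lemma III.2. If $\mu=1$, apply Proposition VI.3.

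For $n\le2$, necessity is Lemma III.1. Sufficiency follows because a P-matrix of size at most two admits no nonzero $C\succeq0$ satisfying (5). ∎

## VII. Four populations: failure of the endpoint principle

Consider a negative-feedback ring with loop gain $6$ and one fast population:
$$D=I,\qquad A=\begin{pmatrix}-k&0&0&-6k\\1&-1&0&0\\0&1&-1&0\\0&0&1&-1\end{pmatrix},\qquad k>0.\tag{9}$$
Here $-A$ is a P-matrix, so the equilibrium $x^\star$ is unique for every input. At the fast endpoint, population 1 adds almost no delay. At the slow endpoint, all four populations are rate limited, which attenuates oscillations strongly. An intermediate member can rate limit population 1 alone, and this sustains an oscillation.

**Proposition VII.1** *(Fast endpoint).* If $k\ge100$, system (PDS) for (9) is GAS for every input.

*Proof.* Let $z=x-x^\star$ and $g^\star=Ax^\star+u$. Define
$$h(s)=[u_1/k-6s]_0^1,\qquad\phi(z_4)=\tfrac16\big(h(x_4^\star)-h(x_4)\big),\qquad\xi=x_1-h(x_4)=z_1+6\phi.$$
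The function $\phi$ is nondecreasing and 1-Lipschitz, with $\phi(0)=0$.

By (2) and monotonicity of the normal cone, $\psi\dot z_i\le\psi(Az)_i$ whenever $\psi$ is zero or has the sign of $z_i$. Also $\dot z_4^2=\dot z_4(z_3-z_4+g_4^\star)$. If $\xi>0$, then $x_1>0$ and $h<1$, so $\dot x_1\le g_1\le-k\xi$. The case $\xi<0$ is symmetric.

With $b=6^{1/3}$, these facts give, a.e.,
$$\tfrac d{dt}\tfrac12\xi^2\le-k\xi^2+6|\xi||\dot z_4|\le-(k-90)\xi^2+0.1\dot z_4^2,$$
$$\tfrac d{dt}\Big(\tfrac12z_2^2+\tfrac{b^2}2z_3^2+b^4\!\int_0^{z_4}\!\phi\Big)\le z_2\xi-\big(1-\tfrac b2\big)(z_2^2+b^2z_3^2)\le5\xi^2-0.04z_2^2-0.29z_3^2,$$
$$\tfrac d{dt}\tfrac15(z_4^2-g_4^\star z_4)\le0.2z_3^2-0.1z_4^2-0.1\dot z_4^2.$$
The second line uses $z_4\phi\ge\phi^2$ and the inequality $y_1y_2+y_2y_3-y_3y_1\le\frac12\|y\|^2$ at $y=(z_2,bz_3,b^2\phi)$.

Since $-g_4^\star z_4\ge0$, the sum of the three functions is positive definite. For $k\ge100$ its derivative is negative definite. ∎

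**Proposition VII.2** *(Slow endpoint).* For every $k>0$, system (HSS) for (9) is GAS for every input.

*Proof.* By Lemma III.2, it suffices to show that every entire solution $x$ in $[0,1]^4$ is constant. Put $x^\circ=-A^{-1}u$, $z=x-x^\circ$ and $z_0=-6z_4$. Then $g_i$ has the sign of $z_{i-1}-z_i$.

*Case 1: $x^\circ\notin(0,1)^4$.* Let $I_i=[-x_i^\circ,1-x_i^\circ]$. If $z_i$ ever exceeded both $\sup z_{i-1}$ and $-x_i^\circ$, then $\dot x_i=-x_i$ at all earlier times, contradicting boundedness. A symmetric statement holds from below. So the range of $z_i$ lies in the projection of $[\inf z_{i-1},\sup z_{i-1}]$ onto $I_i$.

Consequently, if $z_{i-1}$ has a fixed weak sign, then $z_i$ has the same weak sign or is constant. Some $I_j$ lies on one side of zero, so $z_j$ has a fixed weak sign. Going once around the ring reverses this sign, so some coordinate is constant. All coordinates are then constant.

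*Case 2: $x^\circ\in(0,1)^4$.* Set $Z(s)=s\,z(\log s)$, $Z(0)=0$, $Z_0=-6Z_4$ and $Y_i=Z_{i-1}-Z_i$. Then $Z$ is Lipschitz and, a.e.,
$$Z_i'\in\mathcal H(Y_i)-x_i^\circ,\qquad Z_i'=Z_{i-1}'\ \text{ where }Y_i=0.$$
Suppose $Z\not\equiv0$ on some interval $[0,s_1]$. Let $P_i$ and $Q_i$ be the essential suprema of $(Z_i')_+$ and $(Z_i')_-$ on it. Thus $P_0=6Q_4$ and $Q_0=6P_4$.

If $Y_i$ is somewhere positive, then $Y_i'>0$ on a subset of $\{Y_i>0\}$ of positive measure. In that case $P_i=1-x_i^\circ\le P_{i-1}$. Otherwise $Z_i'$ is positive only where $Y_i=0$, and again $P_i\le P_{i-1}$. Likewise $Q_i\le Q_{i-1}$. If one of these numbers vanished, all would. So all are positive.

We claim that $Z_i'\in\{P_i,-Q_i\}$ a.e. on $\Omega=\{s\le s_1:Z(s)\ne0\}$. This holds at any index with $Y_i\ne0$, and each $s\in\Omega$ has such an index. It passes from $i-1$ to $i$ when $Y_i=0$, because $P_i\le P_{i-1}$ and $Q_i\le Q_{i-1}$. It also passes from $4$ to $0$. This proves the claim.

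Give $\Omega$ the uniform probability measure. Let $\chi_i$ be the indicator of $\{Z_i'>0\}$, so that $Z_i'=(P_i+Q_i)\chi_i-Q_i$. Each $\chi_i$ is nonconstant, and $\chi_0=1-\chi_4$. Moreover,
$$\int_\Omega\chi_iY_i'=(Y_i(s_1))_+\ge0,\qquad\int_\Omega(1-\chi_i)Y_i'=-(Y_i(s_1))_-\le0.$$
Hence $\operatorname{Cov}(\chi_i,Y_i')\ge0$, that is,
$$(P_{i-1}+Q_{i-1})\operatorname{Cov}(\chi_i,\chi_{i-1})\ge(P_i+Q_i)\operatorname{Var}\chi_i.$$
So the correlation coefficients $r_i$ of $\chi_{i-1}$ and $\chi_i$ are positive, and multiplying around the ring gives $r_1r_2r_3r_4\ge1/6$.

Now consider two positively correlated binary variables with joint probabilities $\pi_{ab}$. Let $m=\pi_{01}+\pi_{10}$ be the probability that they disagree. Their covariance is at most $\pi_{00}\pi_{11}$. The product of their variances is at least $\pi_{00}(\pi_{00}+m)\pi_{11}(\pi_{11}+m)$. By concavity of $t\mapsto\log(t/(t+m))$,
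$$r\le\sqrt{\frac{\pi_{00}}{\pi_{00}+m}\cdot\frac{\pi_{11}}{\pi_{11}+m}}\le\frac{1-m}{1+m}\le e^{-2m}.$$
Since $\chi_0=1-\chi_4$, the four disagreement probabilities sum to at least one. Therefore $1/6\le e^{-2}$, which is false. ∎

**Proposition VII.3** *(Oscillation between the endpoints).* For (9) with $u=-\frac12A\mathbf 1$, system ($\tau$-LTN) has a nonconstant periodic orbit in $\mathcal X$ whenever $k$ and $\tau$ are sufficiently large.

*Proof.* In the variable $z=2\tau(x-\frac12\mathbf 1)$, the dynamics are
$$\dot z_i=\operatorname{median}\{-1-z_i/\tau,\ (Az)_i,\ 1-z_i/\tau\}.\tag{10}$$
We first find a periodic orbit of the relay system
$$\dot z_1\in2\mathcal H(Y)-1,\qquad Y=-6z_4-z_1,\qquad\dot z_i=z_{i-1}-z_i\quad(i=2,3,4).\tag{11}$$

*Construction.* Let $z_1(t)=t$ on $[-\theta,\theta]$, extended by $z_1(t+2\theta)=-z_1(t)$. The periodic solution of $\dot y=-ay+z_1$ has $y(\theta)=\theta/a-\tanh(a\theta)/a^2$. Differentiating in $a$ at $a=1$ gives the periodic response of the linear chain:
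$$z_3(\theta)=\theta+\theta\operatorname{sech}^2\theta-2\tanh\theta,\qquad z_4(\theta)=-\theta f(\theta),$$
where
$$f(\theta)=\frac{3\tanh\theta}{\theta}-1-(2+\theta\tanh\theta)\operatorname{sech}^2\theta.$$
We have $f(2)>0.168>1/6>0.152>f(2.1)$. On $[2,2.1]$,
$$f'(\theta)\le\Big(\frac3\theta+3+2\theta\Big)\operatorname{sech}^2\theta-\frac{3\tanh\theta}{\theta^2}<0.62-0.65<0.$$
So $6f=1$ has a simple root $\theta$ in this interval. For this root, $Y(\pm\theta)=0$.

*Sign of $Y$.* Since $z_3(\theta)>0$, we have $6\dot z_4(\theta)>\theta>1$. Hence $Y$ crosses zero transversally, upward at $-\theta$ and downward at $\theta$.

On $[-\theta,\theta]$, $\ddot Y=-6\ddot z_4$ is $e^{-t}$ times a polynomial of degree at most two, and it takes opposite values at the two ends. So it changes sign at most once. An interior point with $Y\le0$ would require two sign changes. Thus $Y>0$ on $(-\theta,\theta)$, and we have a periodic solution of (11).

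*Persistence.* For initial states $z(0)=(0,\zeta)$ near this orbit and $t_1$ near $2\theta$, define $\mathcal G(\zeta,t_1)=z(t_1)+z(0)$. The solution is unique and switches once, transversally, at a time $\theta'$. So $\mathcal G$ is smooth.

Treat $\theta'$ as an additional unknown. The first component of $\mathcal G=0$ is $t_1=2\theta'$. The remaining components are affine in $\zeta$ with the invertible matrix $I+e^{Lt_1}$, where $L$ is the Hurwitz matrix of the chain. After eliminating $t_1$ and $\zeta$, the switching condition is $6f(\theta')=1$. Its root is simple, so $\mathcal G$ has a nondegenerate zero.

Now replace the first equation of (11) by that of (10). As $k,\tau\to\infty$, every limit of solutions solves (11). By uniqueness, the corresponding maps converge to $\mathcal G$ uniformly near its zero. By Brouwer degree they have nearby zeros. Since the vector field is odd, these zeros give periodic orbits converging to that of (11).

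On the orbit of (11), each $\dot z_i$ with $i\ge2$ is an average of $\dot z_1=\pm1$ against a positive kernel. So $\max_t|\dot z_i|<1$. The nearby orbits therefore do not saturate populations $2$, $3$ and $4$, and they solve (10). They lie in $\mathcal X$ for large $\tau$. ∎

**Theorem VII.4** *(Failure from four populations on).* For every $n\ge4$, there is a network with $D=I$ that satisfies (E), although its $\tau=1$ member has a nonconstant periodic orbit for some input.

*Proof.* Take $k$ and $\tau$ large in Propositions VII.1–VII.3. Replacing $(A,u)$ by $(\tau A,\tau u)$ moves the periodic orbit to the member $\tau=1$. It leaves (HSS) unchanged and only rescales time in (PDS). For $n>4$, add uncoupled populations with $A_{ii}=-1$. ∎

## VIII. Discussion

For a $3\times3$ P-matrix $-A$, let $\mu_1,\mu_2,\mu_3$ be the three terms of the sum in (8). By [7], $A$ is LDS exactly when each of the four numbers $1,\mu_1,\mu_2,\mu_3$ is smaller than the sum of the other three. Theorems V.4 and VI.4 show that only the inequality for the number $1$ matters for global stability.

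The additional networks include circuits that obey Dale's law. Take $D=I$ and
$$W=\begin{pmatrix}0&0&-1\\-4&0&-4\\0&4&0\end{pmatrix},\qquad X=\begin{pmatrix}2&-2&-2\\-2&4&1\\-2&1&4\end{pmatrix}.$$
This is an excitatory–inhibitory pair with a disinhibitory side loop. The matrix $X$ is positive definite and $AX$ has zero diagonal, so $A$ is not LDS. Yet $-A$ is a P-matrix with $\mu=2+\sqrt{17}$, so both theorems apply.

The two endpoints play different roles in Theorem VI.4. The fast endpoint detects linear instability, while the slow endpoint detects $\mu<1$ through inputs that place the equilibrium near a vertex. The quantification over all inputs is used in this step, and we make no claim that the principle holds for a single fixed input. The proof of Proposition VII.3 gives no explicit thresholds for $k$ and $\tau$, and does not address stability of the periodic orbit.

## IX. Conclusions

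For global stability under all constant inputs, the fast and slow limits determine the $\tau$-LTN family in dimensions one, two and three, and in no higher dimension. In dimension three, stability is decided by the explicit condition (8), which is strictly weaker than LDS.

Lemma IV.2 and Proposition IV.3 hold for any number of populations. They constrain velocity moments by linear inequalities, which suggests a route to semidefinite certificates beyond LDS for larger networks. An exact criterion for stability of the whole family with four or more populations is left open.
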